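\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{rem}[theorem]{Remark}
\newtheorem{open}[theorem]{Open Problem}
\numberwithin{equation}{section}

\newcommand{\E}{\mathbb{E}}
\renewcommand{\Pr}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\pR}{\textup{(R$_\alpha$)}}
\newcommand{\pW}{\textup{(W$_\alpha$)}}
\newcommand{\pC}{\textup{(C$_\alpha$)}}

\title{A Converse Contraction Theorem for Recursive Stochastic Algorithms}
\author{Claude}
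\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Constant stepsize recursive stochastic algorithms are often analyzed by lifting them to a larger state space and finding a divergence that their random operators contract in expectation. This paper proves a converse. Every Markov kernel that contracts a Wasserstein divergence of metric type is the image of i.i.d.\ random operators that contract in expectation with the same coefficient, on any Polish space. More generally, the best coefficient over all liftings equals the best contraction rate over all couplings, including couplings that anticipate the future. In particular, every geometrically ergodic chain lifts to contracting random operators at every rate above its true convergence rate. Lifting is essential: we give a noisy gradient method in the plane that converges faster than geometrically, yet contracts no divergence on its own state space. As a consequence, Wasserstein contraction implies geometric moment contraction. This extends the optimal Koml\'os--Major--Tusn\'ady approximation to Wasserstein contractive chains, without any irreducibility assumption.
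\end{abstract}

\section{Introduction}\label{sec:intro}

A recursive stochastic algorithm (RSA) with constant stepsize applies i.i.d.\ random operators to its current state. Gupta and Haskell \cite{GH} proposed a common method of analysis for such algorithms, covering SGD, SAGA, SVRG and several accelerated variants. One first enlarges the state space. One then looks for a divergence $V$ and a constant $\alpha<1$ such that the random operator $T$ satisfies
\begin{equation}\label{eq:R}
\E\,V(Tx,Ty)\le\alpha\,V(x,y)\quad\text{for all }x,y.
\end{equation}
The transition kernel then contracts the transport cost $W_V$, which they call the Wasserstein divergence, and geometric convergence in distribution follows.

This is a sufficient condition, and each algorithm needs its own state space and divergence. When none is found, one cannot tell whether the fault lies with the algorithm or with the method. There are two reasons to suspect the method. Condition \eqref{eq:R} drives all initial states with the same noise, whereas many convergence proofs use a different coupling for each pair of states. It also demands progress at every step, whereas the best coupling may have to look into the future.

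We show that neither restriction costs anything once the state space may be enlarged. Whatever contraction rate can be obtained by coupling can also be obtained, up to an arbitrarily small loss, from \eqref{eq:R} on a lifted space.

\subsection{Prior Work}

Random operators that contract on average are surveyed in \cite{DF}. They express the stationary chain as a function of i.i.d.\ variables whose influence decays geometrically. This property is called geometric moment contraction \cite{WS}, and it has recently been studied for stochastic Nesterov acceleration \cite{Wu26}. It yields very precise limit theorems, including the optimal strong Gaussian approximation \cite{BLW,CDM}.

Wasserstein contraction of the kernel is a weaker hypothesis, because each pair of states is coupled separately \cite{BD,Oll,HM08,HM11,EM,DG}. V\"ollering \cite{Vol} studies metrics that are adapted to a given kernel. For strong approximation under a spectral gap, the general method of \cite{Gou} gives errors no smaller than $n^{1/4}$. Smaller errors are known when the chain regenerates \cite{MR} or has a contracting representation, but to our knowledge not under Wasserstein contraction alone.

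Two known obstructions stand in the way of a converse. First, optimal couplings of pairs need not be compatible. For the cost $|x-y|^q$ on $\R^d$ with $d\ge2$ and $q\ge1$, Li and Anantharam \cite{LA} show that no joint coupling of all distributions is optimal for every pair, even up to a constant factor. Second, Markovian couplings can be much slower than the chain itself \cite{BK,KR}.

For deterministic maps, converses to the Banach theorem are due to Bessaga \cite{Bes} and Meyers \cite{Mey}. Rota \cite{Rota} modeled linear operators of spectral radius less than one on a shift, and our first construction is similar in spirit. The problem of writing a stationary chain as a function of past i.i.d.\ variables was treated by Rosenblatt \cite{Ros} for countable chains, by Hanson \cite{Han} under a minorization condition, and by Hoffman and Rudolph \cite{HR} for uniform finite-to-one endomorphisms. Kendall \cite{Ken} showed that geometrically ergodic chains admit dominated coupling from the past.

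We use three familiar devices. These are the gluing of couplings along a path or tree \cite{BD,FM}, the use of local maxima of i.i.d.\ labels as markers (see, e.g., \cite{HSW}), and the successive improvement of joinings, as in Ornstein theory and \cite{HR}.

\subsection{Contributions}

\begin{enumerate}
\item We show that a kernel which contracts a Wasserstein divergence of metric type is the image of random operators satisfying \eqref{eq:R} with exactly the same coefficient (Theorem \ref{thm:path}). This is the converse of the basic implication of \cite{GH}.
\item We show that any contracting coupling, Markovian or not, yields a one-step Wasserstein contraction after finitely many coordinates are added (Theorem \ref{thm:clock}). Together, the two results identify the best coefficient that the method can deliver (Theorem \ref{thm:main}).
\item We derive contraction from convergence alone, both in weighted total variation and, over epochs, in the $1$-Wasserstein metric (Theorem \ref{thm:converse}).
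\item We show that a stationary chain contracting any divergence is a function of past i.i.d.\ variables. For divergences of metric type we obtain geometric moment contraction and the optimal strong approximation (Theorem \ref{thm:rep} and Corollary \ref{cor:kmt}).
\item We show that lifting cannot be dispensed with, and that a geometric bound on the distance to stationarity is not by itself sufficient (Propositions \ref{prop:circle} and \ref{prop:doubling}).
\end{enumerate}

These are existence results. The lifted operators reproduce the law of the algorithm from a new source of noise, and they need not be efficiently computable.

\subsection{Outline of the Paper}

Section \ref{sec:problem} defines liftings and three notions of contraction. Section \ref{sec:main} states the main results, and Section \ref{sec:examples} gives examples. Section \ref{sec:proofs} contains the two constructions and the remaining proofs. Section \ref{sec:open} lists open problems.

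\subsection{Notation}

Throughout, $\cS$ is a Polish space and $Q$ is a Borel Markov kernel on $\cS$. A $Q$-chain is a Markov chain with kernel $Q$. A random operator is a jointly measurable map $(\omega,x)\mapsto T_\omega x$. We write $\delta_x$ for a point mass, $|\cdot|$ for the Euclidean norm, and $\|\cdot\|_p$ for the $L^p$ norm of a random variable.

\section{Problem Formulation}\label{sec:problem}

\subsection{Preliminaries}

\begin{defn}
A \emph{divergence} is a symmetric lower semicontinuous function $V:\cS\times\cS\to[0,\infty)$ that vanishes exactly on the diagonal. The \emph{Wasserstein divergence} $W_V(\mu,\nu)\in[0,\infty]$ is the infimum of $\int V\,d\gamma$ over all couplings $\gamma$ of $\mu$ and $\nu$.
\end{defn}

In \cite{GH}, $V$ is also required to be \emph{inf-compact}: for every compact $\mathcal K$ and every $q$, the set $\{x:\inf_{y\in\mathcal K}V(x,y)<q\}$ is relatively compact. That condition serves to produce an invariant distribution. We construct the invariant distribution directly and do not assume it.

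\begin{lemma}\label{lem:basic}
(i) The infimum defining $W_V$ is attained. The function $W_V$ is lower semicontinuous under weak convergence, and it vanishes only when $\mu=\nu$.

(ii) There is a Markov kernel $\Gamma$ on $\cS\times\cS$ such that $\Gamma(x,y;\cdot)$ is an optimal coupling of $\delta_xQ$ and $\delta_yQ$. There is also a Borel map $F$ such that $(X',F(x,y,X',u))$ has law $\Gamma(x,y;\cdot)$ whenever $X'\sim\delta_xQ$ and $u$ is an independent uniform variable on $[0,1]$.
\end{lemma}
\begin{proof}
Part (i) follows from \cite[Theorem 4.1 and Lemmas 4.3, 4.4]{Vil}. By (i), the set of triples $(x,y,\gamma)$ with $\gamma$ optimal is Borel and has nonempty compact sections. It therefore has a Borel selection \cite[Theorem 18.18]{Kec}. The map $F$ comes from the standard disintegration and randomization of kernels \cite{Kal}.
\end{proof}

\subsection{Three Notions of Contraction}

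We compare the following properties of the pair $(Q,V)$.
\begin{itemize}
\item[\pR] There is a random operator $T$ that satisfies \eqref{eq:R} and has $Tx\sim\delta_xQ$ for all $x$.
\item[\pW] $W_V(\delta_xQ,\delta_yQ)\le\alpha V(x,y)$ for all $x,y$.
\item[\pC] There is $C<\infty$ such that, for all $x,y$, the $Q$-chains started at $x$ and $y$ have a coupling with $\E V(X_k,Y_k)\le C\alpha^kV(x,y)$ for all $k\ge0$.
\end{itemize}
By Lemma \ref{lem:basic}(ii), \pW{} is equivalent to $W_V(\mu Q,\nu Q)\le\alpha W_V(\mu,\nu)$ for all $\mu,\nu$, which is the contraction hypothesis of \cite{GH}. Clearly \pR{} implies \pW. Running $\Gamma$ shows that \pW{} implies \pC. The coupling in \pC{} is arbitrary and need not be Markovian. We define the \emph{coupling rate}
\[
r_V(Q)=\inf\{\alpha>0:\pC\text{ holds}\}.
\]

\subsection{Liftings}

\begin{defn}\label{def:lift}
A \emph{lifting} of $Q$ consists of a Polish space $\cZ$, a kernel $\hat Q$ and a divergence $\hat V$ on $\cZ$, a continuous map $\phi:\cZ\to\cS$, and a set $\cZ_0\subset\cZ$ of initial states. We require that, for every $z\in\cZ_0$, the image under $\phi$ of the $\hat Q$-chain started at $z$ is a $Q$-chain. The lifting is \emph{faithful to $V$} with constant $C$ if

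(i) $V(\phi z,\phi z')\le C\,\hat V(z,z')$ for all $z,z'\in\cZ$;

(ii) every pair $x,y\in\cS$ has preimages $z,z'\in\cZ_0$ with $\hat V(z,z')\le C\,V(x,y)$.

\noindent We say that the lifting satisfies \pR{} or \pW{} if $(\hat Q,\hat V)$ does.
\end{defn}

A lifting reproduces the law of the whole trajectory. Faithfulness ensures that a rate proved for $\hat V$ is also a rate for $V$.

\section{Main Results}\label{sec:main}

\subsection{Contraction after Lifting}

We say that $V$ is of \emph{metric type} if it satisfies parts (i) and (ii) of the next assumption.

\begin{assumption}\label{as:metric}
There are $p\ge1$ and $c\ge1$ such that $e=V^{1/p}$ satisfies the following.

(i) $e(x_0,x_n)\le c\sum_{j<n}e(x_j,x_{j+1})$ for all $n$ and all $x_0,\dots,x_n$.

(ii) Every sequence with $\sum_je(x_j,x_{j+1})<\infty$ converges in $\cS$.

(iii) There is $o\in\cS$ with $b:=\int V(o,y)\,Q(o,dy)<\infty$.
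\end{assumption}

The basic example is $V=d^p$ for a complete metric $d$ that generates the topology, and then $c=1$. All divergences used in \cite{GH} are of metric type (see Subsection \ref{sub:known}).

\begin{theorem}[Proof in Subsection \ref{sub:pfpath}]\label{thm:path}
Suppose that Assumption \ref{as:metric} and \pW{} hold, where $\alpha\ge0$. Then $Q$ has a lifting that satisfies \pR{} with the same $\alpha$ and is faithful to $V$ with constant $c^p$. In this lifting, $\cZ_0=\cZ$ and $\hat V^{1/p}$ is a metric.
\end{theorem}

\begin{rem}
The statement fails without a lifting. On three points with the discrete metric, let the chain jump to one of the other two points with equal probability. Then \pW{} holds with $\alpha=1/2$. A map without fixed points merges at most one of the three pairs, so \pR{} forces $\alpha\ge2/3$.
\end{rem}

The next result needs no form of the triangle inequality. It uses only a growth condition.

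\begin{assumption}\label{as:weight}
There are a lower semicontinuous $U:\cS\to[1,\infty)$ and $K\ge1$ such that $V(x,y)\le U(x)+U(y)$ and $QU\le KU$.
\end{assumption}

This holds whenever $V$ is bounded. It also holds under Assumption \ref{as:metric} when $r_V(Q)<\infty$. Indeed, part (i) of that assumption gives
\begin{equation}\label{eq:quasi}
V(x,y)\le(2c)^p\big(V(x,x')+V(x',y)\big)\quad\text{for all }x,x',y,
\end{equation}
and \pW{} holds for some finite $\alpha$. Hence $\int V(o,y)Q(x,dy)\le(2c)^p(b+\alpha V(o,x))$, and we may take
\begin{equation}\label{eq:U}
U=(2c)^p\big(1+V(o,\cdot)\big).
\end{equation}

\begin{theorem}[Proof in Subsection \ref{sub:pfclock}]\label{thm:clock}
Suppose that Assumption \ref{as:weight} holds and $r_V(Q)<\alpha<1$. Then $Q$ has a lifting that is faithful to $V$ and satisfies \pW, and whose state space is a finite disjoint union of finite powers of $\cS$. If $V$ is inf-compact, then so is $\hat V$. If $(Q,V)$ satisfies Assumption \ref{as:metric}, then $(\hat Q,\hat V)$ can be chosen to satisfy it too.
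\end{theorem}

Combining the two theorems gives our main result.

\begin{theorem}\label{thm:main}
Suppose that Assumption \ref{as:metric} holds, and let $\rho\in[0,1)$. The following are equivalent.

(a) $r_V(Q)\le\rho$.

(b) For every $\alpha\in(\rho,1)$, some lifting faithful to $V$ satisfies \pW.

(c) For every $\alpha\in(\rho,1)$, some lifting faithful to $V$ satisfies \pR.
\end{theorem}
\begin{proof}
Assume (a). Apply Theorem \ref{thm:clock} to $(Q,V)$, and then apply Theorem \ref{thm:path} to the result. Compose the two projections, and take as initial states all preimages of the initial states of the first lifting. This gives a faithful lifting, so (c) holds. Clearly (c) implies (b).

Assume (b). Given $x$ and $y$, choose $z,z'$ as in Definition \ref{def:lift}(ii), and run the optimal Markovian coupling of the lifted chain. Its projection is a coupling of the two $Q$-chains with $\E V(X_k,Y_k)\le C^2\alpha^kV(x,y)$. This proves (a).
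\end{proof}

\subsection{Contraction from Convergence}

We now assume only that the chain converges. For a lower semicontinuous $U:\cS\to[1,\infty)$, let $\|\mu\|_U=\int U\,d|\mu|$, and consider the metric of \cite{HM11},
\[
V_U(x,y)=\one_{\{x\ne y\}}\big(U(x)+U(y)\big).
\]
For a complete metric $d$ generating the topology and a distribution $\vartheta$ with support $A$, let
\[
d_\vartheta(x,y)=\one_{\{x\ne y\}}\big(d(x,y)+d(x,A)+d(y,A)\big).
\]
Both are divergences of metric type with $p=c=1$. If $\vartheta$ has full support, then $d_\vartheta=d$. If $\vartheta$ is a point mass, then $d_\vartheta$ resembles the divergence used in \cite{GH} for accelerated SVRG.

\begin{theorem}[Proof in Subsection \ref{sub:pfconverse}]\label{thm:converse}
Let $\vartheta$ be an invariant distribution of $Q$.

(i) Let $\int U\,d\vartheta<\infty$ and $\rho\in(0,1)$. Suppose that $\|\delta_xQ^k-\vartheta\|_U\le C\rho^kU(x)$ for all $x$ and $k$. Then for every $\alpha\in(\rho,1)$, some lifting faithful to $V_U$ satisfies \pR. Conversely, such a lifting implies this bound with $\rho=\alpha$ and some $C$.

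(ii) Let $Q$ be Feller, and let $\vartheta$ have a finite first moment. Let $L_m$ be the least constant such that
\[
W_d(\mu Q^m,\vartheta)\le L_m\,W_d(\mu,\vartheta)
\]
for all $\mu$ with a finite first moment. If $L_m<\infty$, then $Q^m$ has a lifting that is faithful to $d_\vartheta$ with constant $1$ and satisfies \pR{} with $\alpha=2L_m$. Conversely, a lifting of $Q^m$ that is faithful to $d_\vartheta$ with constant $C$ and satisfies \pR{} implies $L_{jm}\le2C^2\alpha^j$ for all $j\ge1$.
\end{theorem}

Every irreducible, aperiodic, geometrically ergodic chain satisfies the hypothesis of (i) on a full absorbing set \cite[Chapters 15--16]{MT}, since a Borel weight becomes continuous in a finer Polish topology. For a finite ergodic chain, the infimum of the attainable coefficients is the second largest eigenvalue modulus. Part (ii) says that, for each epoch length $m$, random operators certify the true convergence factor $L_m$ to within a factor of two.

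\subsection{Representation and Strong Approximation}

\begin{theorem}[Proof in Subsection \ref{sub:pfrep}]\label{thm:rep}
Let $(\omega_k)_{k\in\mathbb Z}$ be i.i.d.\ uniform variables.

(i) Suppose that \pW{} holds for some divergence and some $\alpha<1$, and that $\vartheta$ is invariant. Then there is a Borel map $G$ such that
\begin{equation}\label{eq:causal}
X_k=G(\omega_k,\omega_{k-1},\dots)
\end{equation}
is a stationary $Q$-chain with marginal $\vartheta$.

(ii) Suppose that Assumption \ref{as:metric} holds and $r_V(Q)<\alpha<1$. Then $Q$ has an invariant distribution $\vartheta$ with $\int V(o,\cdot)\,d\vartheta<\infty$, and the stationary chain has a representation \eqref{eq:causal} with
\begin{equation}\label{eq:gmc}
\E V(X_k,X_k^*)\le C\alpha^k\quad\text{for all }k\ge0.
\end{equation}
Here $X_k^*$ is obtained by replacing any fixed subset of $(\omega_j)_{j\le0}$ with independent copies. If \pW{} holds with $\alpha<1$, then \eqref{eq:gmc} holds for that $\alpha$ with $C=(2c)^p\,b\,(1-\alpha^{1/p})^{-p}$.
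\end{theorem}

Inequality \eqref{eq:gmc} is geometric moment contraction. Any theorem about the law of a process with this property therefore applies to Wasserstein contractions. We record one such consequence.

\begin{corollary}\label{cor:kmt}
In the setting of Theorem \ref{thm:rep}(ii), let $h:\cS\to\R$ be Borel with $|h(x)-h(y)|\le L\,V(x,y)^s$ for some $L,s>0$. Let $q>2$, and suppose that either $sq\le1$ or $\int|h|^{q'}d\vartheta<\infty$ for some $q'>q$. Then a $Q$-chain $(Y_k)$ started at any point can be constructed together with a standard Brownian motion $B$ so that, for some $\sigma\ge0$,
\[
\sum_{k=1}^n\Big(h(Y_k)-\int h\,d\vartheta\Big)=\sigma B(n)+o(n^{1/q})\quad\text{almost surely}.
\]
\end{corollary}
\begin{proof}
Let $X_k^*$ be obtained by replacing $\omega_0$ only. By \cite[Corollary 2.1]{BLW}, the conclusion holds for the stationary chain \eqref{eq:causal} if $h(X_0)\in L^q$ and $\|h(X_k)-h(X_k^*)\|_q$ decays geometrically.

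By \eqref{eq:gmc}, $\E|h(X_k)-h(X_k^*)|^{1/s}=O(\alpha^k)$. Also $\E|h(X_0)|^{1/s}<\infty$. This settles the case $q\le1/s$. Otherwise we interpolate between the exponents $1/s$ and $q'$.

By \eqref{eq:start} below, the chain started at any point can be coupled with the stationary chain so that $\E V(X_k,Y_k)=O(\alpha^k)$. Then $\sum_k|h(X_k)-h(Y_k)|<\infty$ almost surely. Gluing the two couplings completes the proof.
\end{proof}

The exponent $1/q$ is the optimal one for i.i.d.\ sums with $q$ moments. For bounded $h$, the error can be made $o(n^{\epsilon})$ for any given $\epsilon>0$.

\section{Examples}\label{sec:examples}

\subsection{Known contractions}\label{sub:known}

Each divergence that \cite{GH} uses for an algorithm is a metric or the square of a metric, so it satisfies Assumption \ref{as:metric}(i). For an inf-compact divergence, (i) implies (ii). Indeed, a sequence with summable steps is then relatively compact, and any two of its cluster points have zero divergence by lower semicontinuity.

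The results are most informative when common noise is not known to give contraction. Eberle and Majka \cite{EM} prove \pW{} for Langevin iterations whose drift is contractive only at large distances, with a coefficient that does not depend on the dimension. Theorem \ref{thm:path} gives \pR{} with the same coefficient. Hairer and Mattingly \cite{HM08} prove exponential Wasserstein contraction, in a weighted length metric, for the two-dimensional Navier--Stokes equations with degenerate noise. Sampled at a sufficiently large time step, that system satisfies \pW{} with $\alpha<1$, so Theorem \ref{thm:rep} and Corollary \ref{cor:kmt} apply to it.

\subsection{A noisy gradient method that needs a lifting}

Write $\{t\}$ for the fractional part of $t$. Let $g(x)=(\{5x_1\},\{5x_2\})$ and $\cS=[-1,2]^2$, and consider
\begin{equation}\label{eq:circle}
X_{k+1}=g(X_k)+\xi_k,
\end{equation}
where the $\xi_k$ are i.i.d.\ and uniform on the unit circle. This is noisy gradient descent with stepsize one for the piecewise quadratic function $\frac12|x|^2-\sum_i\int_0^{x_i}\{5t\}\,dt$, using right derivatives at the kinks.

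\begin{proposition}\label{prop:circle}
The chain \eqref{eq:circle} converges in total variation faster than any geometric rate, uniformly in the initial state. Hence, for every $\alpha>0$, it has a lifting that is faithful to the discrete metric and satisfies \pR. On $\cS$ itself, no divergence satisfies \pW{} for any $\alpha<1$.
\end{proposition}
\begin{proof}
Modulo $\mathbb Z^2$ we have $X_k=5^kX_0+\sum_{j<k}5^j\xi_{k-1-j}$. The Bessel function $J_0$ satisfies $|J_0(t)|\le t^{-1/2}$. So the Fourier coefficient of this law at $n\in\mathbb Z^2\setminus\{0\}$ has modulus
\[
\prod_{j<k}|J_0(2\pi5^j|n|)|\le5^{-k(k-1)/4}|n|^{-k/2}.
\]
For $k\ge3$, Parseval's identity shows that the law is within $C\,5^{-k(k-1)/4}$ of the uniform law in total variation. The uniform law is invariant modulo $\mathbb Z^2$, and $\delta_xQ$ depends only on $x$ modulo $\mathbb Z^2$. This proves the first claim. The second follows from Theorem \ref{thm:converse}(i) with $U=1$.

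Suppose that \pW{} holds for some $V$ and some $\alpha<1$. Run $\Gamma$ from a pair whose difference is not in $\mathbb Q^2$, and put $\Delta_k=X_k-Y_k$. Since $\sum_k\E V(X_k,Y_k)<\infty$, we have $V(X_k,Y_k)\to0$ almost surely. By compactness and lower semicontinuity, $\Delta_k\to0$ almost surely.

Let $v_k=g(X_k)-g(Y_k)$. Then $v_k\in5\Delta_k+\mathbb Z^2$, $|v_k|<2$, and $\Delta_{k+1}=v_k+\xi_k-\xi_k'$. Given the past, each of $\xi_k$ and $\xi_k'$ is uniform on the circle. Prescribing a nonzero value for $\xi_k-\xi_k'$ confines $\xi_k$ to at most two points. By induction, almost surely $\Delta_k\notin\mathbb Q^2$ for all $k$. In particular, $\Delta_k$ and $v_k$ never vanish.

Let $\theta_k$ be the angle between $v_k$ and $\xi_k$. Then
\[
|\Delta_{k+1}|\ge\big||v_k+\xi_k|-1\big|=\frac{|v_k|\,\big|2\cos\theta_k+|v_k|\big|}{|v_k+\xi_k|+1}\ge\frac{|v_k|}4\exp(M_k),
\]
where $M_k=\log\big|2\cos\theta_k+|v_k|\big|$. The roots $\lambda,\bar\lambda$ of $z^2+|v_k|z+1$ lie on the unit circle, and $M_k=\log|\mathrm e^{i\theta_k}-\lambda|+\log|\mathrm e^{i\theta_k}-\bar\lambda|$. Given the past, each of these two terms has mean zero and a fixed finite variance. The strong law for martingales gives $\sum_{k<n}M_k=o(n)$ almost surely.

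When $|\Delta_k|\le1/10$ we have $|v_k|\ge5|\Delta_k|$. Hence, for all large $k$,
\[
\log|\Delta_{k+1}|\ge\log|\Delta_k|+\log(5/4)+M_k.
\]
This contradicts $\Delta_k\to0$.
\end{proof}

\subsection{A recursion for which no lifting works}

On the circle $\R/\mathbb Z$ with its usual metric $d$, let $X_{k+1}=2X_k+\sqrt2\,\xi_k$, where the $\xi_k$ are fair bits. Let $\vartheta$ be the uniform distribution.

\begin{proposition}\label{prop:doubling}
We have $\sup_xW_d(\delta_xQ^k,\vartheta)=O(k2^{-k})$. However, for $m\ge1$ and $\alpha<1$, no lifting of $Q^m$ that is faithful to a divergence satisfies \pW.
\end{proposition}
\begin{proof}
The variable $X_k-2^kx$ is uniform on $\{j\sqrt2:0\le j<2^k\}$. This set has discrepancy $O(k2^{-k})$, because $\sqrt2$ has bounded partial quotients \cite[Chapter 2]{KN}. The first claim follows.

A lifting as in the statement would give, for any two initial states, a coupling with $\sum_k\E V(X_{km},Y_{km})<\infty$. Then $\Delta_k=X_{km}-Y_{km}\to0$ almost surely. The differences $\Delta_{k+1}-2^m\Delta_k$ lie in a fixed finite set and tend to zero, so they eventually vanish. Hence $\Delta_k=0$ eventually. This is impossible if $\Delta_0\notin\mathbb Q(\sqrt2)$.
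\end{proof}

Thus the factor $W_d(\mu,\vartheta)$ in Theorem \ref{thm:converse}(ii) cannot be replaced by a constant.

\section{Construction of the Liftings}\label{sec:proofs}

\subsection{The Space of Paths}\label{sub:paths}

Couplings of pairs can be incompatible around a cycle, but they can always be glued along a tree. We therefore replace each state by a path that leads to it from the root $o$. The paths form a tree, and one step of the chain moves the whole tree at once. In this subsection, Assumption \ref{as:metric} and \pW{} are in force, and $a=\alpha^{1/p}$.

Let $\bar\cZ$ be the set of sequences $z=(z_0,z_1,\dots)$ in $\cS$ with $z_0=o$. Define
\[
\Lambda(z)=\sum_{j\ge0}e(z_j,z_{j+1}),\qquad\cZ=\{z\in\bar\cZ:\Lambda(z)<\infty\},\qquad\phi z=\lim_jz_j\quad(z\in\cZ).
\]
The set $\cZ$ and the map $\phi$ are Borel. We give $\cZ$ a Polish topology that refines the product topology, has the same Borel sets, and makes $\phi$ continuous \cite[Section 13]{Kec}. For $z\ne z'$, let $J$ be the largest index with $(z_0,\dots,z_J)=(z'_0,\dots,z'_J)$, and set
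\[
\hat e(z,z')=\sum_{j\ge J}\big[e(z_j,z_{j+1})+e(z'_j,z'_{j+1})\big].
\]
Let $\hat e(z,z)=0$ and $\hat V=\hat e^{\,p}$.

\begin{lemma}\label{lem:tree}
The function $\hat e$ is a lower semicontinuous metric on $\cZ$. For $z,z'\in\cZ$, we have $e(\phi z,\phi z')\le c\,\hat e(z,z')$ and $e(z_j,\phi z)\to0$. Every pair $x,y$ has preimages with $\hat e(z,z')=e(x,y)$.
\end{lemma}
\begin{proof}
Associate with $z$ the function on finite sequences that equals $e(z_j,z_{j+1})$ at $(z_0,\dots,z_{j+1})$, for each $j\ge0$, and vanishes elsewhere. Then $\hat e$ is the $\ell^1$ distance between these functions, so it satisfies the triangle inequality. If $z\ne z'$, then $z_{J+1}$ and $z'_{J+1}$ cannot both equal $z_J$, so $\hat e(z,z')>0$. The condition $j\ge J$ says that $(z_0,\dots,z_{j+1})\ne(z'_0,\dots,z'_{j+1})$, and this defines an open set. Hence $\hat e$ is a sum of nonnegative lower semicontinuous functions.

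Apply Assumption \ref{as:metric}(i) to the sequence $z_n,\dots,z_J,z'_{J+1},\dots,z'_n$. It gives $e(z_n,z'_n)\le c\,\hat e(z,z')$, and we let $n\to\infty$ using lower semicontinuity. In the same way, $e(z_j,\phi z)\le c\sum_{i\ge j}e(z_i,z_{i+1})\to0$. For the last claim, take $z=(o,x,x,x,\dots)$ and $z'=(o,x,y,y,\dots)$.
\end{proof}

Let $\omega=(u_0,u_1,\dots)$ be a sequence of independent uniform variables. For $z\in\bar\cZ$, define $w=\bar T_\omega z$ as follows. Put $w_0=o$, use $u_0$ to draw $w_1$ from $\delta_oQ$, and let
\begin{equation}\label{eq:T}
w_{j+2}=F(z_j,z_{j+1},w_{j+1},u_{j+1}),\qquad j\ge0.
\end{equation}
Thus each vertex $z_j$ moves to $w_{j+1}$, optimally coupled with its predecessor, and a new first edge joins the path back to the root.

\begin{lemma}\label{lem:T}
(i) The coordinates $w_0,\dots,w_{j+1}$ depend only on $\omega$ and $z_0,\dots,z_j$.

(ii) For all $j\ge0$, $w_{j+1}\sim\delta_{z_j}Q$ and $\|e(w_{j+1},w_{j+2})\|_p\le a\,e(z_j,z_{j+1})$.

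(iii) If $z\in\cZ$, then $w\in\cZ$ almost surely, and $\phi w\sim\delta_{\phi z}Q$.
\end{lemma}
\begin{proof}
Part (i) is clear from \eqref{eq:T}. By induction, $(w_{j+1},w_{j+2})$ has law $\Gamma(z_j,z_{j+1};\cdot)$, which gives (ii). Minkowski's inequality then gives $\|\Lambda(w)\|_p\le b^{1/p}+a\Lambda(z)$, so $w\in\cZ$ almost surely.

Let $\nu$ be the law of $\phi w$. Since $w_j\to\phi w$ almost surely, $\delta_{z_j}Q\to\nu$ weakly. By Lemmas \ref{lem:basic}(i) and \ref{lem:tree},
\[
W_V(\nu,\delta_{\phi z}Q)\le\liminf_j\alpha V(z_j,\phi z)=0.\qedhere
\]
\end{proof}

\subsection{A Clock That Forgets Quickly}

To use an anticipating coupling, we sample the chain in long blocks and store the unused part of each block in the state. Blocks of a fixed length do not work, because two copies with different phases never agree. We need a clock that produces long blocks and yet forgets its own initial state at an arbitrarily fast geometric rate. In the next lemma, $t$ is the time left in the current block. When $t=0$, a new block of length $\ell$ begins.

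\begin{lemma}\label{lem:clock}
Let $m\ge2$ and $\gamma\in(0,1)$. There are a finite set $\cC$, functions $t:\cC\to\{0,\dots,2m-2\}$ and $\ell:\cC\to\{m,\dots,2m-1\}$, a random map $R:\cC\to\cC$, and a divergence $H$ on $\cC$, such that
\[
t(R\kappa)=\begin{cases}t(\kappa)-1,&t(\kappa)\ge1,\\ \ell(\kappa)-1,&t(\kappa)=0,\end{cases}
\qquad\text{and}\qquad\E H(R\kappa,R\kappa')\le\gamma H(\kappa,\kappa').
\]
\end{lemma}
\begin{proof}
A state is $\kappa=(t;a_1,\dots,a_{3m})$, with symbols $a_i\in\{1,\dots,N\}$. The integer $N$ is chosen below. Call an index $i\ge m$ a \emph{peak} if $a_i>a_j$ whenever $0<|i-j|<m$. Distinct peaks are at least $m$ apart. Let $\ell(\kappa)$ be the peak in $[m,2m-1]$ if there is one, and let $\ell(\kappa)=m$ otherwise. The map $R$ updates $t$ as required, deletes $a_1$, and appends a fresh uniform symbol.

Now iterate independent copies of $R$. The symbols extend to a sequence $(a_i)_{i\ge1}$, in which those with $i>3m$ are fresh. The state $\kappa_k$ at time $k$ holds $a_{k+1},\dots,a_{k+3m}$. Call $k$ a \emph{start} if $t(\kappa_k)=0$. The first start is at most $2m-2$. The start following $s$ is the peak in $[s+m,s+2m-1]$ if there is one, and is $s+m$ otherwise.

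We claim that every peak $i\ge4m$ is a start. Let $s$ be the last start with $s\le i-m$. Suppose that $i\ge s+2m$. Then the next start is either $s+m$ or a peak smaller than $i$. In both cases it is at most $i-m$, which contradicts the choice of $s$. So $i\le s+2m-1$, and the next start is $i$.

Whether $i\ge4m$ is a peak depends only on fresh symbols. Consequently, all copies of the clock agree from the first such peak onward, whatever their initial states.

Let $n=4m+2mL$. Suppose that $a_{3m+1},\dots,a_{n+m}$ are distinct and that $[4m,n]$ contains no peak. Starting from $i_0=4m+mL$, we can then find $i_1,\dots,i_L$ with $|i_{j+1}-i_j|<m$ and $a_{i_0}<\dots<a_{i_L}$. There are at most $(2m)^L$ such index sequences, and each has increasing symbols with probability at most $1/L!$. Therefore
\[
\Pr(\text{no peak in }[4m,n])\le\frac{(2m)^L}{L!}+\frac{n^2}N.
\]
Choose $L$, and then $N$, so that the right side is at most $(\gamma/2)^n$. Any two copies then satisfy $\Pr(\kappa_k\ne\kappa_k')\le(\gamma/2)^{n\lfloor k/n\rfloor}$. Hence
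\[
H(\kappa_0,\kappa_0')=\sum_{k\ge0}\gamma^{-k}\,\Pr(\kappa_k\ne\kappa'_k)
\]
is finite. It is a divergence, and shifting the index in the sum gives the required inequality.
\end{proof}

\subsection{Proofs of the Main Results}

\subsubsection{Proof of Theorem \ref{thm:path}}\label{sub:pfpath}

For $z\in\cZ$, let $T_\omega z=\bar T_\omega z$ if this sequence lies in $\cZ$, and let $T_\omega z=(o,o,\dots)$ otherwise. For each $z$, the second case has probability zero. Let $\hat Q$ be the kernel of $T$. By Lemma \ref{lem:T}(iii), the projection of every $\hat Q$-chain is a $Q$-chain. Lemma \ref{lem:tree} gives faithfulness.

Let $z\ne z'$ agree exactly up to index $J$. By Lemma \ref{lem:T}(i), $w=\bar T_\omega z$ and $w'=\bar T_\omega z'$ agree up to index $J+1$. Minkowski's inequality and Lemma \ref{lem:T}(ii) give
\[
\|\hat e(w,w')\|_p\le\sum_{j\ge J}\big(\|e(w_{j+1},w_{j+2})\|_p+\|e(w'_{j+1},w'_{j+2})\|_p\big)\le a\,\hat e(z,z').
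\]
Taking $p$th powers gives \pR.\qed

\subsubsection{Proof of Theorem \ref{thm:clock}}\label{sub:pfclock}

\emph{Parameters.} Choose $\theta\in(0,1)$ and $C\ge1$ such that $(\mathrm C_{\theta\alpha})$ holds with constant $C$. Choose $m\ge2$ with $C\theta^m\le1/2$, and put
\[
\epsilon=\frac{1-\theta}{2C},\qquad\hat K=2mK^{2m},\qquad\gamma=\frac\alpha{2\hat K}.
\]
Take the clock of Lemma \ref{lem:clock} for these $m$ and $\gamma$. Multiply $H$ by a constant so that $H\ge2\hat K\alpha^{-2m-1}$ off the diagonal.

\emph{The lifting.} A state is $z=(\kappa;x_0,\dots,x_{t(\kappa)})$, and $\phi z=x_0$. In one step the clock moves to $R\kappa$. If $t(\kappa)\ge1$, we delete $x_0$. If $t(\kappa)=0$, we replace $x_0$ by the next $\ell(\kappa)$ states of a $Q$-chain started at $x_0$, drawn independently of $R$. Let $\cZ_0$ be the set of states with $t(\kappa)=0$. From such a state, and conditionally on the path of the clock, the projection is a $Q$-chain sampled block by block.

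Put $\hat U(z)=\sum_iU(x_i)$. Then $\hat Q\hat U\le\hat K\hat U$. For $z'=(\kappa';y_0,\dots,y_{t(\kappa')})$ and $t=t(\kappa)$, define
\[
\hat V(z,z')=\begin{cases}\alpha^{-t}V(x_t,y_t)+\epsilon\sum_{i<t}\alpha^{-i}V(x_i,y_i),&\kappa=\kappa',\\[2pt]
H(\kappa,\kappa')\big(\hat U(z)+\hat U(z')\big),&\kappa\ne\kappa'.\end{cases}
\]
This is a divergence, and $V(\phi z,\phi z')\le\hat V(z,z')/\epsilon$. If $\kappa=\kappa'$ and $t=0$, then $\hat V(z,z')=V(x_0,y_0)$. So the lifting is faithful. We also have
\begin{equation}\label{eq:same}
\hat V(z,z')\le\alpha^{-2m}\big(\hat U(z)+\hat U(z')\big)\quad\text{if }\kappa=\kappa'.
\end{equation}

\emph{Contraction.} Use the same $R$ for both copies, and let $w,w'$ be the next states. There are three cases.

If $\kappa=\kappa'$ and $t\ge1$, deleting the first coordinates gives $\hat V(w,w')\le\alpha\hat V(z,z')$.

If $\kappa=\kappa'$ and $t=0$, use the first $\ell=\ell(\kappa)\ge m$ steps of the coupling in $(\mathrm C_{\theta\alpha})$. Then
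\[
\E\hat V(w,w')\le\alpha\,C\Big(\theta^\ell+\epsilon\sum_{1\le i<\ell}\theta^i\Big)V(x_0,y_0)\le\alpha\hat V(z,z').
\]

If $\kappa\ne\kappa'$, draw any new blocks independently. The values $\hat U(w)$ and $\hat U(w')$ are independent of $R$. By \eqref{eq:same} and the choice of $\gamma$ and $H$,
\[
\E\hat V(w,w')\le\big(\gamma H(\kappa,\kappa')+\alpha^{-2m}\big)\hat K\big(\hat U(z)+\hat U(z')\big)\le\alpha\hat V(z,z').
\]
This proves \pW.

\emph{Inherited properties.} For each $i$, we have $\hat V\ge\epsilon V(x_i,y_i)$ if the clocks agree and $\hat V\ge V(x_i,y_0)$ if they do not. Since $\cC$ is finite, inf-compactness passes from $V$ to $\hat V$.

Now let Assumption \ref{as:metric} hold, and take $U$ as in \eqref{eq:U}. Consider states $z^0,\dots,z^n$, and let $\Sigma=\sum_j\hat V(z^j,z^{j+1})^{1/p}$. If all the clocks agree, then part (i) in each coordinate and Minkowski's inequality give $\hat V(z^0,z^n)^{1/p}\le c\Sigma$.

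Otherwise, let the first change of clock occur between $z^j$ and $z^{j+1}$. Then $1\le\hat U(z^j)\le\Sigma^p$ and $\hat V(z^0,z^j)\le c^p\Sigma^p$. Applying \eqref{eq:quasi} in each coordinate gives $\hat U(z^0)\le C'\Sigma^p$, where $C'$ does not depend on the states or on $n$. The last change of clock gives the same bound for $\hat U(z^n)$. Since $\hat V(z,z')$ is always at most a constant times $\hat U(z)+\hat U(z')$, part (i) holds for $\hat V$.

A sequence with summable steps changes its clock only finitely often, and then it converges coordinatewise. This is part (ii). Part (iii) follows from $\hat Q\hat U\le\hat K\hat U$.\qed

\subsubsection{Proof of Theorem \ref{thm:converse}}\label{sub:pfconverse}

(i) Let $\mu_k=\delta_xQ^k$ and $\nu_k=\delta_yQ^k$. By Goldstein's theorem \cite{Gol}, the two chains have a coupling with $\Pr(X_k\ne Y_k)=\frac12|\mu_k-\nu_k|(\cS)$ for all $k$ simultaneously. The law of $X_k$ on the event $\{X_k=Y_k\}$ is dominated by $\mu_k\wedge\nu_k$ and has the same mass, so the two measures are equal. Hence
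\[
\E V_U(X_k,Y_k)=\|\mu_k-\nu_k\|_U\le C\rho^kV_U(x,y).
\]
The hypothesis also gives $QU<\infty$, so Assumption \ref{as:metric} holds and Theorem \ref{thm:main} applies.

Conversely, a lifting gives a coupling with $\|\mu_k-\nu_k\|_U\le\E V_U(X_k,Y_k)\le C\alpha^k(U(x)+U(y))$. We integrate over $y$ with respect to $\vartheta$.

(ii) Fix $x\in\cS$ and $x'\in A$. Let $\lambda>0$ be the $\vartheta$-measure of the ball of radius $\epsilon$ about $x'$, and let $\vartheta_\epsilon$ be $\vartheta$ conditioned on this ball. Then $\mu=\vartheta+\lambda(\delta_x-\vartheta_\epsilon)$ is a probability measure. By Kantorovich--Rubinstein duality, $W_d$ is a norm of the difference of its arguments. Applying the definition of $L_m$ to $\mu$ and dividing by $\lambda$, we get
\[
W_d(\delta_xQ^m,\vartheta_\epsilon Q^m)\le L_m\big(d(x,x')+\epsilon\big).
\]
By the Feller property, $\vartheta_\epsilon Q^m\to\delta_{x'}Q^m$ weakly as $\epsilon\to0$. Therefore
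\[
W_d(\delta_xQ^m,\delta_{x'}Q^m)\le L_m\,d(x,x').
\]
Since $\lambda\vartheta_\epsilon Q^m\le\vartheta$ and $A$ is closed, the limit $\delta_{x'}Q^m$ is carried by $A$. Taking the infimum over $x'\in A$ gives, for $x\ne y$,
\begin{gather*}
\int d(\cdot,A)\,d(\delta_xQ^m)\le L_m\,d(x,A),\\
W_d(\delta_xQ^m,\delta_yQ^m)\le L_m\inf_{x'\in A}\big(d(x,x')+d(y,x')\big)\le L_m\,d_\vartheta(x,y).
\end{gather*}
Adding these bounds shows that $(Q^m,d_\vartheta)$ satisfies \pW{} with $\alpha=2L_m$. Each $\delta_xQ^m$ has a finite first moment, so Theorem \ref{thm:path} applies with $p=c=1$.

Conversely, a lifting gives $W_{d_\vartheta}(\mu Q^{jm},\vartheta)\le C^2\alpha^jW_{d_\vartheta}(\mu,\vartheta)$. It remains to note that $d\le d_\vartheta$ everywhere and $d_\vartheta\le2d$ on $\cS\times A$.\qed

\subsubsection{Proof of Theorem \ref{thm:rep}}\label{sub:pfrep}

Countably many independent uniform variables can be encoded in a single one, so each $\omega_k$ may be taken to be such a family. We prove part (ii) first.

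\medskip
\emph{Part (ii).} Suppose first that \pW{} holds. By Lemma \ref{lem:T}(i), the coordinates $0,\dots,n$ of $\bar T_{\omega_k}\cdots\bar T_{\omega_{k-n+1}}z$ do not depend on $z$. Letting $n\to\infty$ defines a stationary sequence $\zeta^k\in\bar\cZ$ with $\zeta^k=\bar T_{\omega_k}\zeta^{k-1}$. Its coordinates $0,\dots,n$ are functions of $\omega_k,\dots,\omega_{k-n+1}$.

Lemma \ref{lem:T}(ii) and induction on $j$ give $\|e(\zeta_j^k,\zeta_{j+1}^k)\|_p\le a^jb^{1/p}$. Hence $\Lambda(\zeta^k)\in L^p$. By Lemma \ref{lem:T}(iii), $X_k=\phi\zeta^k$ is a stationary $Q$-chain, and $\E V(o,X_0)<\infty$.

Replacing some of the $\omega_j$ with $j\le0$ leaves the coordinates $0,\dots,k$ of $\zeta^k$ unchanged. By Lemma \ref{lem:tree},
\[
\|e(X_k,X_k^*)\|_p\le2c\,b^{1/p}\frac{a^k}{1-a}.
\]
This is \eqref{eq:gmc} with the stated constant. Next, start the lifted chain at a fixed state, drive it by $\omega_1,\omega_2,\dots$, and let $(Y_k)$ be its projection. Property \pR{} gives
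\begin{equation}\label{eq:start}
\E V(X_k,Y_k)=O(\alpha^k).
\end{equation}

In the general case, apply this construction to the lifting of Theorem \ref{thm:clock} and project to $\cS$. By faithfulness, we obtain a stationary process $(X_k)$ that satisfies \eqref{eq:gmc} and $\E V(o,X_0)<\infty$. It also satisfies \eqref{eq:start} for a $Q$-chain $(Y_k)$ started at any given point. It remains to check that $(X_k)$ is a $Q$-chain.

Let $\vartheta$ be the law of $X_0$. Fix $n$, and give $\cS^{n+1}$ the divergence $V_n=\sum_{i\le n}V(x_i,y_i)$. Let $\nu$ be the law of $(X_0,\dots,X_n)$, let $\nu_k$ be the law of $(Y_k,\dots,Y_{k+n})$, and let $\nu'$ be the corresponding law for the $Q$-chain started from $\vartheta$. By \eqref{eq:start}, $W_{V_n}(\nu_k,\nu)\to0$.

Now couple the law of $Y_k$ optimally with $\vartheta$ and run $\Gamma$ for $n$ steps. Each step multiplies the expected divergence by at most a constant, because $r_V(Q)<\infty$. So $W_{V_n}(\nu_k,\nu')\to0$. Gluing the two couplings and using \eqref{eq:quasi} gives $W_{V_n}(\nu,\nu')=0$. Hence $\nu=\nu'$.

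\medskip
\emph{Part (i).} Let $d_0\le1$ be a complete metric generating the topology. Run $\Gamma$ from $\vartheta\otimes\vartheta$, and let $\epsilon_k$ be the expected $d_0$-distance at time $k$. The divergence tends to zero almost surely, and both marginals remain equal to $\vartheta$. Moreover, $V$ is bounded away from zero on each compact set disjoint from the diagonal. Hence $\epsilon_k\to0$. This is the only property of $\Gamma$ that we use.

We say that $Y$ \emph{follows} $X$ at step $k$ if $Y_{k+1}=F(X_k,Y_k,X_{k+1},u)$ with a fresh uniform variable $u$. A \emph{causal pair} is a jointly stationary process $(X_k,\xi_k)_{k\in\mathbb Z}$ with $X_0\sim\vartheta$ that has two properties. Given $(X_{\le k},\xi_{\le k})$, the variable $X_{k+1}$ has law $\delta_{X_k}Q$, and the variable $\xi_{k+1}$ has its unconditional law. The stationary chain together with a constant $\xi$ is a causal pair.

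\emph{Claim.} Let $(X,\xi)$ be a causal pair and let $\epsilon>0$. Then there are an i.i.d.\ sequence $\eta$ independent of $\xi$, a causal pair $(X',\xi')$ with $\xi'=(\xi,\eta)$, and a Borel function $Y_0$ of $\xi'_{\le0}$, such that
\begin{equation}\label{eq:claim}
(Y_0,\xi_{\le0})\text{ has the law of }(X_0,\xi_{\le0}),\qquad\E\,d_0(X_0',Y_0)\le\epsilon.
\end{equation}

To prove the claim, let $\eta_k$ consist of countably many uniform variables and a mark that is present with probability $\lambda$. Let $s(k)$ be the last marked time not exceeding $k$. At each marked time $s$, use $\eta_s$ to draw $Y^s_{\le s}$ from the conditional law of $X_{\le s}$ given $\xi_{\le s}$. Also draw an independent point $Z_s^s\sim\vartheta$.

At each step $k$ with $s(k)=s$, use $\eta_{k+1}$ to do two things. First, draw $Y^s_{k+1}$ from the conditional law of $X_{k+1}$ given $(X_{\le k},\xi_{\le k+1})$, evaluated at $(Y^s_{\le k},\xi_{\le k+1})$. Second, let $Z^s$ follow $Y^s$.

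Given the marks, induction shows that $(Y^s_{\le k},\xi_{\le k})$ has the law of $(X_{\le k},\xi_{\le k})$. So $Y_0:=Y_0^{s(0)}$ satisfies the first part of \eqref{eq:claim}. Since $\xi_{k+1}$ is independent of the past, both $Y^s$ and $Z^s$ move according to $Q$ conditionally on $\xi'_{\le k}$.

For $n\ge1$, let $X^n$ be a stationary $Q$-chain independent of $\xi'$ up to time $-n$. At each later step $k$, let it follow $Z^{s(k)}$, using further independent uniform variables. Then $X^n$ is a stationary $Q$-chain, even conditionally on the marks, and $(X^n,\xi')$ has the two conditional properties of a causal pair.

Condition on the marks, and suppose that $s=s(0)\ge-n$. The pairs $(Y^s,Z^s)$ and $(Z^s,X^n)$ both start from $\vartheta\otimes\vartheta$ at time $s$ and then evolve by $\Gamma$. Therefore
\[
\E\,d_0(X_0^n,Y_0)\le2\sum_{j\ge0}\lambda(1-\lambda)^j\epsilon_j+(1-\lambda)^{n}.
\]
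Choose $\lambda$ so small that the first term is at most $\epsilon$.

A time shift turns the law of $(X^n,\xi')$ into that of $(X^{n+1},\xi')$. These laws have fixed marginals on the two sequence spaces, so their Ces\`aro averages are tight. Any weak limit point $(X',\xi')$ is jointly stationary. Because the marginals are fixed, Lusin's theorem extends the convergence to test functions $\Psi(f(X),g(\xi'))$ with $\Psi$ bounded and continuous and $f,g$ Borel. The two conditional properties and the distance bound are expressed by such functions, so they pass to the limit. This proves the claim.

Apply the claim repeatedly with $\epsilon=2^{-j}$. We obtain causal pairs $(X^{(j)},\xi^{(j)})$, where each $\xi^{(j+1)}$ extends $\xi^{(j)}$. We also obtain functions $Y_0^{(j)}$ of $\xi^{(j)}_{\le0}$. By \eqref{eq:claim},
\[
\E\,d_0\big(Y_0^{(j+1)},Y_0^{(j)}\big)=\E\,d_0\big(X_0^{(j)},Y_0^{(j)}\big)\le2^{-j}.
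\]
Hence $Y_0^{(j)}$ converges almost surely to a Borel function $G$ of the past of the combined i.i.d.\ noise. By joint stationarity, the time shifts $Y^{(j)}_k$ satisfy $\E\,d_0(X_k^{(j)},Y_k^{(j)})\le2^{-j}$ for every $k$. So the limit process has the finite-dimensional distributions of the stationary $Q$-chain.\qed

\section{Discussions and Open Problems}\label{sec:open}

On a fixed state space, contraction of random operators, Wasserstein contraction and contraction by arbitrary couplings can give different rates. For divergences of metric type, they give the same rate after lifting. The method of \cite{GH} is therefore as strong as any coupling argument that yields \pC, and Proposition \ref{prop:circle} shows that this strength depends on the freedom to lift. Three questions remain.

\begin{open}
Theorems \ref{thm:clock} and \ref{thm:rep}(i) need no form of the triangle inequality, but Theorem \ref{thm:path} does. Does every Wasserstein divergence contraction have a lifting, faithful to some divergence, that satisfies \pR{} with $\alpha<1$?
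\end{open}

\begin{open}
Theorem \ref{thm:converse}(ii) lifts the epoch $Q^m$ and does not control the iterates within an epoch. Does $L_m\to0$ imply that $r_V(Q)<1$ for some divergence $V$?
\end{open}

\begin{open}
The lifting of Theorem \ref{thm:clock} adds finitely many coordinates, whereas the space of paths is infinite-dimensional. Which Wasserstein contractions on $\R^d$ have finite-dimensional liftings that satisfy \pR{} with the same coefficient?
\end{open}

\begin{thebibliography}{99}\small

\bibitem{BLW} I. Berkes, W. Liu, and W. B. Wu, Koml\'os--Major--Tusn\'ady approximation under dependence, \emph{Ann. Probab.} 42 (2014), 794--817.

\bibitem{Bes} C. Bessaga, On the converse of the Banach fixed-point principle, \emph{Colloq. Math.} 7 (1959), 41--43.

\bibitem{BD} R. Bubley and M. Dyer, Path coupling: a technique for proving rapid mixing in Markov chains, \emph{Proc. 38th FOCS} (1997), 223--231.

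\bibitem{BK} K. Burdzy and W. S. Kendall, Efficient Markovian couplings: examples and counterexamples, \emph{Ann. Appl. Probab.} 10 (2000), 362--409.

\bibitem{CDM} C. Cuny, J. Dedecker, and F. Merlev\`ede, On the Koml\'os, Major and Tusn\'ady strong approximation for some classes of random iterates, \emph{Stochastic Process. Appl.} 128 (2018), 1347--1385.

\bibitem{DG} P. Del Moral and M. Gerber, On the Kantorovich contraction of Markov semigroups, arXiv:2511.08111 (2025).

\bibitem{DF} P. Diaconis and D. Freedman, Iterated random functions, \emph{SIAM Rev.} 41 (1999), 45--76.

\bibitem{EM} A. Eberle and M. B. Majka, Quantitative contraction rates for Markov chains on general state spaces, \emph{Electron. J. Probab.} 24 (2019).

\bibitem{FM} J. A. Fill and M. Machida, Stochastic monotonicity and realizable monotonicity, \emph{Ann. Probab.} 29 (2001), 938--978.

\bibitem{Gol} S. Goldstein, Maximal coupling, \emph{Z. Wahrsch. Verw. Gebiete} 46 (1979), 193--204.

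\bibitem{Gou} S. Gou\"ezel, Almost sure invariance principle for dynamical systems by spectral methods, \emph{Ann. Probab.} 38 (2010), 1639--1671.

\bibitem{GH} A. Gupta and W. B. Haskell, Convergence of recursive stochastic algorithms using Wasserstein divergence, \emph{SIAM J. Math. Data Sci.} 3 (2021); arXiv:2003.11403.

\bibitem{HM08} M. Hairer and J. C. Mattingly, Spectral gaps in Wasserstein distances and the 2D stochastic Navier--Stokes equations, \emph{Ann. Probab.} 36 (2008), 2050--2091.

\bibitem{HM11} M. Hairer and J. C. Mattingly, Yet another look at Harris' ergodic theorem for Markov chains, in \emph{Seminar on Stochastic Analysis, Random Fields and Applications VI}, Birkh\"auser, 2011, 109--117.

\bibitem{Han} D. L. Hanson, On the representation problem for stationary stochastic processes with trivial tail field, \emph{J. Math. Mech.} 12 (1963), 293--301.

\bibitem{HR} C. Hoffman and D. Rudolph, Uniform endomorphisms which are isomorphic to a Bernoulli shift, \emph{Ann. of Math.} 156 (2002), 79--101.

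\bibitem{HSW} A. E. Holroyd, O. Schramm, and D. B. Wilson, Finitary coloring, \emph{Ann. Probab.} 45 (2017), 2867--2898.

\bibitem{Kal} O. Kallenberg, \emph{Foundations of Modern Probability}, 3rd ed., Springer, 2021.

\bibitem{Kec} A. S. Kechris, \emph{Classical Descriptive Set Theory}, Springer, 1995.

\bibitem{Ken} W. S. Kendall, Geometric ergodicity and perfect simulation, \emph{Electron. Commun. Probab.} 9 (2004), 140--151.

\bibitem{KN} L. Kuipers and H. Niederreiter, \emph{Uniform Distribution of Sequences}, Wiley, 1974.

\bibitem{KR} V. S. A. Kumar and H. Ramesh, Coupling vs.\ conductance for the Jerrum--Sinclair chain, \emph{Random Structures Algorithms} 18 (2001), 1--17.

\bibitem{LA} C. T. Li and V. Anantharam, Pairwise multi-marginal optimal transport and embedding for earth mover's distance, arXiv:1908.01388 (2019).

\bibitem{MR} F. Merlev\`ede and E. Rio, Strong approximation for additive functionals of geometrically ergodic Markov chains, \emph{Electron. J. Probab.} 20 (2015).

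\bibitem{Mey} P. R. Meyers, A converse to Banach's contraction theorem, \emph{J. Res. Nat. Bur. Standards} 71B (1967), 73--76.

\bibitem{MT} S. Meyn and R. L. Tweedie, \emph{Markov Chains and Stochastic Stability}, 2nd ed., Cambridge University Press, 2009.

\bibitem{Oll} Y. Ollivier, Ricci curvature of Markov chains on metric spaces, \emph{J. Funct. Anal.} 256 (2009), 810--864.

\bibitem{Ros} M. Rosenblatt, Stationary Markov chains and independent random variables, \emph{J. Math. Mech.} 9 (1960), 945--949.

\bibitem{Rota} G.-C. Rota, On models for linear operators, \emph{Comm. Pure Appl. Math.} 13 (1960), 469--472.

\bibitem{Vil} C. Villani, \emph{Optimal Transport: Old and New}, Springer, 2009.

\bibitem{Vol} F. V\"ollering, Constant curvature metrics for Markov chains, arXiv:1712.02762 (2017).

\bibitem{Wu26} W. B. Wu, Geometric moment contraction for stochastic Nesterov acceleration, arXiv:2609.31303 (2026).

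\bibitem{WS} W. B. Wu and X. Shao, Limit theorems for iterated random functions, \emph{J. Appl. Probab.} 41 (2004), 425--436.

\end{thebibliography}

\end{document}
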